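\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Din}{\Delta_{\mathrm{in}}}
\newcommand{\Dout}{\Delta_{\mathrm{out}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{The Limit of Variance-Reduced TD Tracking over Directed Networks: A Sharp Threshold between Degree and Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PP-DTD is a Push-Pull temporal difference (TD) algorithm with hybrid variance reduction for policy evaluation over directed networks. We ask where it converges when the step-size $\alpha$ is constant and the momentum parameter vanishes, and whether the answer gets worse as the network grows. We show that the variance reduction step is a form of iterate averaging, and that for every stable $\alpha$ all $n$ agents converge almost surely to one deterministic point. This point is the TD solution under i.i.d.\ sampling. Under Markovian sampling its error has a phase transition. Let the chain mix at geometric rate $\rho$ and let all in- and out-degrees be at most $\Delta$. If $\Delta\rho^2<1$, the error is $\mathcal{O}(\alpha)$ uniformly in $n$, the graph and the weights. If $\Delta\rho^2>1$, the worst-case error is of order $\alpha n^{\kappa}$ with $\kappa=\log_\Delta(\Delta\rho^2)$ as long as this quantity is small, and it is unbounded in $n$ for every fixed $\alpha$, even when all agents have the same reward. We obtain the threshold and the exponent for unequal degree bounds as well, and characterize the weights for which the limit depends only on the team reward.
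\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} multi-agent reinforcement learning (MARL), several agents act in one environment, see the same state and collect private rewards. To evaluate their joint policy they must combine these rewards through a communication network. Temporal difference (TD) learning with linear function approximation \cite{tvr} is the usual starting point for this task.

For doubly stochastic weights, Doan et al.\ \cite{doan} and Sun et al.\ \cite{sun} give finite-time bounds for distributed TD(0), and Wang et al.\ \cite{wang} add gradient tracking. In that setting the average of the agents' unprojected iterates follows single-agent TD, so the network cannot bias it. For directed networks, Lin et al.\ \cite{lin} use push-sum. Yang, Zhao and Liu \cite{src} propose PP-DTD, which combines Push-Pull \cite{pu} with the hybrid variance reduction of Cutkosky and Orabona \cite{storm}. Their theorems take the momentum parameter $\beta_t$ proportional to the step-size $\alpha_t$. Their experiments also use a schedule outside this theory, namely $\alpha_t\equiv\alpha$ and $\beta_t=b/(t+5)$. This raises the question studied here: \emph{where does that schedule converge, and does the error of its limit stay small on large sparse directed networks?}

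Two lines of work bear on the question. The first relates momentum to averaging. Flammarion and Bach \cite{fb} write averaged gradient descent on quadratics as a two-step recursion. Arnold et al.\ \cite{igt} transport past gradients of a quadratic by evaluating one gradient at an extrapolated point. Li et al.\ \cite{root} show that, for one agent with i.i.d.\ samples and $\beta_t=1/t$, hybrid variance reduction has the asymptotic covariance of Polyak--Ruppert averaging for linear problems.

The second line concerns bias. Huo et al.\ \cite{hcx} prove that Markovian data give constant step-size linear stochastic approximation a stationary bias of order $\alpha$; see also \cite{lkm,ag,lns}. These results are for a single agent. Versini et al.\ \cite{vmd} expand the stationary bias of decentralized SGD with symmetric weights and independent noise. We know of no earlier result on how a directed network changes the Markovian bias. The guarantees of \cite{src} bound the mean-square error with constants that depend on $n$, on the contraction factors of the weights and on their Perron vectors, so they do not decide whether the bias grows with the network.

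Our contributions are the following.
\begin{itemize}
\item[($i$)] With constant $\alpha$ and $\beta$, unprojected PP-DTD is, on every sample path, a moving average of Push-Pull TD without variance reduction. With vanishing $\beta_t$ and any stable $\alpha$, all agents converge almost surely to one point $\theta_\alpha$, with mean-square distance $\mathcal{O}(T^{-1})$ for $\beta_t=b/(t+t_0)$, $b>1/2$ (Theorem \ref{t1}).
\item[($ii$)] We characterize the weights for which $\theta_\alpha$ depends only on the team reward. When the push matrix is invertible, this happens exactly when the pull matrix is doubly stochastic (Theorem \ref{t2}).
\item[($iii$)] Let the in- and out-degrees be at most $\Din,\Dout\ge2$, let the chain mix at rate $\rho$, and define $D$ and $\kappa$ by
\begin{equation}\label{D}
\frac1{\log D}=\frac1{\log\Din}+\frac1{\log\Dout},\qquad \kappa=\frac{\log(\rho D)}{\log D}.
\end{equation}
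If $\rho D<1$, the error of $\theta_\alpha$ is $\mathcal{O}(\alpha)$, with no dependence on $n$, spectral gaps or Perron vectors. If $\rho D>1$, it is $\mathcal{O}(\alpha n^\kappa)$ when $\alpha n^\kappa$ is small (Theorem \ref{t3}). A two-state problem attains the order $\alpha n^\kappa$ for every $\alpha>0$ and $n\ge8$ (Theorem \ref{t4}).
\end{itemize}
For $\Din=\Dout=\Delta$ the threshold is $\Delta\rho^2=1$. It has the form of the Kesten--Stigum threshold \cite{ks}, although here the chain runs in time and not along a tree.

Section \ref{s2} sets up the problem and the algorithm. Section \ref{s3} proves the results, and Section \ref{s4} evaluates the lower bound on an example.

$\mathbf{Notation.}$ $\one$ is the all-ones vector, $\I$ the identity matrix and $\mathbf{e}_i$ the $i$-th unit vector. $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_p$ is the operator norm induced by the $\ell_p$-norm. An edge $j\to i$ means that $j$ can send to $i$. Degrees do not count self-loops. The constants $C<\infty$ and $\lambda\in(0,1)$ may change from line to line.

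\section{Problem formulation and algorithm}\label{s2}

Agents $1,\dots,n$ communicate over a directed graph $\mathcal{G}$ and follow a fixed joint policy $\pi$ in a finite Markov decision process (MDP) with discount factor $\gamma\in(0,1)$. The state transition matrix $P_\pi$ is irreducible and aperiodic, with stationary distribution $\mathbf{d}_\pi$. On a transition $\xi=(s,\mathbf{a},s')$, agent $i$ receives $r^i(\xi)\in[0,r_{\max}]$. The \emph{team reward} is $\frac1n\sum_ir^i$. Given features $\phi(s)\in\mathbb{R}^d$, the semigradient of agent $i$ is
\[
g^i(\theta;\xi)=A(\xi)\theta+r^i(\xi)\phi(s),\qquad A(\xi)=\phi(s)\big(\gamma\phi(s')-\phi(s)\big)^\top.
\]
The TD solution $\theta^*$ solves $\sum_i\E[g^i(\theta^*;\xi)]=0$, where $s\sim\mathbf{d}_\pi$. We write $A=\E[A(\xi)]$. For $\Theta\in\mathbb{R}^{n\times d}$ with rows $\theta^i$, the matrix $G(\Theta;\xi)$ has rows $g^i(\theta^i;\xi)$.

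The sample $\xi_{t+1}$ is a transition out of a state $s_t$, and is common to all agents. In the \emph{Markovian setting}, $s_{t+1}$ is the end state of $\xi_{t+1}$. In the \emph{i.i.d.\ setting}, $s_{t+1}$ is a fresh draw from $\mathbf{d}_\pi$. We also allow keeping only every $k$-th transition of a trajectory. In all three cases the law of $(\xi_{t+1},s_{t+1})$ given $\mathcal{F}_t=\sigma(s_0,\xi_1,s_1,\dots,\xi_t,s_t)$ depends only on $s_t$. The transition matrix $P$ of $(s_t)$ is $P_\pi$, $\one\mathbf{d}_\pi^\top$ or $P_\pi^k$ respectively. $\E_s$ denotes expectation given $s_0=s$.

With constant step-size $\alpha>0$ and $\beta_t\in(0,1]$, PP-DTD \cite{src} starts from $\Theta_0=\one\theta_0^\top$ and $\mathbf{Q}_0=\mathbf{Y}_0=0$, and iterates
\begin{equation}\label{alg}
\begin{cases}
\Theta_{t+1}=\W(\Theta_t+\alpha\mathbf{Y}_t),\\
\mathbf{Q}_{t+1}=(1-\beta_t)\big(\mathbf{Q}_t-G(\Theta_t;\xi_{t+1})\big)+G(\Theta_{t+1};\xi_{t+1}),\\
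\mathbf{Y}_{t+1}=\M(\mathbf{Y}_t+\mathbf{Q}_{t+1}-\mathbf{Q}_t).
\end{cases}
\end{equation}
The first line pulls parameters, the second is the hybrid variance reduction, and the third pushes the trackers. For Markovian samples, \cite{src} also projects each row of $\Theta_{t+1}$ onto the ball $\{\|\theta\|\le\mathcal{R}\}$. We analyze \eqref{alg} and return to the projection in Theorem \ref{t1}(iv).

We compare \eqref{alg} with \emph{plain Push-Pull TD},
\begin{equation}\label{plain}
U_{t+1}=\M(V_t+G_{t+1}),\qquad V_{t+1}=U_{t+1}-G_{t+1},\qquad Z_{t+1}=\W(Z_t+\alpha U_{t+1}),
\end{equation}
where $G_{t+1}=G(Z_t;\xi_{t+1})$. Up to a shift of index, this is \eqref{alg} with $\beta_t\equiv1$. Its state $z=(Z,V)$ lies in the space $\mathcal{Z}=\{(Z,V):\one^\top V=0\}$, and \eqref{plain} has the compact form $z_{t+1}=F(z_t;\xi_{t+1})$, where
\[
F(z;\xi)=\mathcal{N}z+\mathcal{B}G(Z;\xi),\qquad
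\mathcal{N}(Z,V)=(\W Z+\alpha\W\M V,\ \M V),\qquad
\mathcal{B}G=(\alpha\W\M G,\ (\M-\I)G).
\]
Put $T_k=\sum_{j=0}^k\W^{k-j+1}\M^{j+1}$ and $T_{-1}=0$. The first component of $\mathcal{N}^k(Z,V)$ is $\W^kZ+\alpha\sum_{j=1}^k\W^{k-j+1}\M^jV$. Hence
\begin{equation}\label{impulse}
\text{the first component of }\mathcal{N}^k\mathcal{B}G\text{ is }\alpha(T_k-T_{k-1})G.
\end{equation}

\section{Convergence analysis}\label{s3}

We begin with the assumptions, the notion of stability and three technical lemmas.

\begin{ass}\label{a1}
The features span $\mathbb{R}^d$ and satisfy $\|\phi(s)\|\le1$.
\end{ass}

\begin{ass}[\textbf{weights}]\label{a2}
$\W$ is row stochastic and $\M$ is column stochastic. Both have positive diagonals, and their $(i,j)$ entries with $i\ne j$ vanish unless $j\to i$. Some agent reaches every agent along edges with positive $\W$-weight, and is reached from every agent along edges with positive $\M$-weight.
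\end{ass}

\begin{ass}[\textbf{mixing}]\label{a3}
Let $\|f\|_\pi^2=\sum_sd_\pi(s)\|f(s)\|^2$. The constants $C_P\ge1$ and $\rho\in(0,1)$ satisfy $\|P^kf\|_\pi\le C_P\rho^k\|f\|_\pi$ for all $k\ge0$ and all $f$ with mean zero under $\mathbf{d}_\pi$.
\end{ass}

Assumption \ref{a1} gives $\|A(\xi)\|_2\le2$, and $\theta^\top A\theta<0$ for $\theta\ne0$ \cite{tvr}. Assumption \ref{a2} is the usual Push-Pull condition. It implies that $\W^k\to\one\mathbf{u}^\top/n$ and $\M^k\to\mathbf{v}\one^\top/n$ geometrically, where $\mathbf{u},\mathbf{v}\ge0$ each sum to $n$ and $\mathbf{u}^\top\mathbf{v}>0$ \cite{pu}. Assumption \ref{a3} only names constants, since it holds for any $\rho$ above the second largest eigenvalue modulus of $P$. The same bound holds for the adjoint $P^*$ of $P$, which is the time reversal: $(P^*f)(s')=\E[f(s_t)\mid s_{t+1}=s']$ in stationarity.

\begin{defn}
A family of matrices $L(\xi)$ is \emph{stable} if $\E_s\|L(\xi_t)\cdots L(\xi_1)\|_2^2\le C\lambda^{2t}$ for all $s$ and $t$. The step-size $\alpha$ is \emph{stable} if the linear part of $F(\cdot\,;\xi)$ on $\mathcal{Z}$ is stable.
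\end{defn}

This is mean-square stability of plain Push-Pull TD, and it does not involve the rewards. By the Markov property it is equivalent to $\max_s\E_s\|L(\xi_K)\cdots L(\xi_1)\|_2^2<1$ for some $K$. It is therefore preserved by small changes of $\W$ and $\M$.

A \emph{stationary solution} of a recursion is a square-integrable solution $z_t^\circ$, $t\in\mathbb{Z}$, driven by the two-sided stationary sample sequence, such that $z_t^\circ$ is a fixed function of $(\xi_t,\xi_{t-1},\dots)$.

\begin{lem}\label{l1}
If $L$ is stable, then $z_{t+1}=L(\xi_{t+1})z_t+c(\xi_{t+1})$ has a unique stationary solution. For every initial point $z_0$ and all states $s,s'$,
\[
\big\|\E_s[z_t1_{\{s_t=s'\}}]-\E[z_0^\circ1_{\{s_0=s'\}}]\big\|\le C\lambda^t(1+\|z_0\|).
\]
\end{lem}
\begin{proof}
The $j$-th term of $z_t^\circ=\sum_{j\ge0}L(\xi_t)\cdots L(\xi_{t-j+1})c(\xi_{t-j})$ has $L^2$-norm at most $C\lambda^j$, so the series defines a stationary solution. The difference of two stationary solutions is stationary and tends to zero in $L^2$, which gives uniqueness.

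The iterate $z_t$ is the sum of $L(\xi_t)\cdots L(\xi_1)z_0$ and the terms with $j<t$. The conditional mean of the $j$-th term times $1_{\{s_t=s'\}}$, given $s_{t-j-1}$, is a function bounded by $C\lambda^j$. The law of $s_{t-j-1}$ is within $C\lambda^{t-j}$ of $\mathbf{d}_\pi$. Summing gives the bound $C(1+t+\|z_0\|)\lambda^t$, and enlarging $\lambda$ absorbs the factor $t$.
\end{proof}

The next lemma describes the stationary mean. Conditioning on the current state and using the reversed chain is the method of Huo et al.\ \cite{hcx}.

\begin{lem}\label{l2}
Let $\W$ and $\M$ be any row- and column-stochastic matrices, and take a stationary solution of \eqref{plain} in $\mathcal{Z}$. Denote its means by $\bar Z,\bar V,\bar U,\bar G$, and put $\mu(s)=\E[Z_t^\circ\mid s_t=s]$ and $\hat G(s)=\E[G_t^\circ\mid s_t=s]$. Then
\begin{gather}
\bar U=\M\bar U,\qquad \one^\top\bar U=\one^\top\bar G,\qquad \bar Z=\W(\bar Z+\alpha\bar U),\label{means}\\
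\hat G(s')=\E\big[G(\mu(s_t);\xi_{t+1})\mid s_{t+1}=s'\big],\label{Ghat}\\
\mu-\bar Z=\alpha\sum_{j,k\ge0}\W^{j+1}\M^{k+1}(P^*)^{j+k}(\I-P^*)\hat G.\label{mu}
\end{gather}
Here $\W$ and $\M$ act on the agent index and $P^*$ acts on the state. Under Assumption \ref{a2}, moreover, $\bar U=0$, $\one^\top\bar G=0$, and $\bar Z=\one\theta_\alpha^\top$ for some $\theta_\alpha\in\mathbb{R}^d$.
\end{lem}
\begin{proof}
Taking means in \eqref{plain} gives $\bar U=\bar V+\bar G$ and then \eqref{means}. Given $s_t$, the variable $z_t^\circ$ is independent of $(\xi_{t+1},s_{t+1})$. Since $G$ is affine, this gives \eqref{Ghat}. It also shows that $\hat z(s)=\E[z_t^\circ\mid s_t=s]$ satisfies $\hat z=\mathcal{N}P^*\hat z+\mathcal{B}\hat G$.

Subtract means in this equation and iterate. We have $\|\mathcal{N}^k\|_2=\mathcal{O}(k)$, while $(P^*)^k$ decays geometrically on centered functions. So $\hat z-\E z_0^\circ=\sum_{k\ge0}\mathcal{N}^k\mathcal{B}(P^*)^k(\hat G-\bar G)$. Now \eqref{impulse} and summation by parts give \eqref{mu}.

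Under Assumption \ref{a2}, the first two identities in \eqref{means} give $\bar U=\mathbf{v}\one^\top\bar G/n$, and the third gives $\mathbf{u}^\top\bar U=0$. As $\mathbf{u}^\top\mathbf{v}>0$, we get $\one^\top\bar G=0$ and $\bar U=0$. Then $\bar Z=\W\bar Z$, so the rows of $\bar Z$ are equal.
\end{proof}

Lemmas \ref{l1} and \ref{l2} define $\theta_\alpha$ for every stable $\alpha$. We will verify stability by a multi-step Lyapunov argument of the kind used in \cite{sun}.

\begin{lem}\label{l3}
(i) Let $L_\varepsilon(\xi)=L_0(\xi)+\varepsilon L_1(\xi)$ act on pairs $z=(\zeta,f)$, with $L_0(\xi)(\zeta,f)=(\zeta,\ R(\xi)\zeta+S(\xi)f)$. Suppose every product of $k$ matrices $S(\xi)$ has norm at most $C\lambda^k$. Let $z_t^\circ$ be the stationary solution for $\varepsilon=0$ with first block $\zeta$, and let $\Gamma\zeta$ be the first block of $\E[L_1(\xi_{t+1})z_t^\circ]$. If $\zeta^\top\Gamma\zeta\le-c\|\zeta\|^2$ for some $c>0$ and all $\zeta$, then $L_\varepsilon$ is stable for all small $\varepsilon>0$.

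(ii) Under Assumptions \ref{a1} and \ref{a2}, every sufficiently small $\alpha>0$ is stable.
\end{lem}
\begin{proof}
\textbf{Part ($i$).} Start from $z_0=(\zeta,f)$, and let $z_t^0$ be the trajectory for $\varepsilon=0$. For fixed $K$, the increment $\zeta_K-\zeta$ equals $\varepsilon$ times the first block of $\sum_{t<K}L_1(\xi_{t+1})z_t^0$, up to an error of at most $C_K\varepsilon^2\|z_0\|$. By Lemma \ref{l1} applied to the $f$-recursion, the mean of this block is within $C\|z_0\|$ of $K\Gamma\zeta$. So there is $C_1>0$, independent of $K$, such that for $\varepsilon\le1$,
\begin{align*}
\E_s\|\zeta_K\|^2&\le(1-2cK\varepsilon)\|\zeta\|^2+(C_1\varepsilon+C_K\varepsilon^2)\|z_0\|^2,\\
\|f_K\|^2&\le C_1\|\zeta\|^2+C_1\lambda^{2K}\|f\|^2+C_K\varepsilon^2\|z_0\|^2.
\end{align*}
With $\mathcal{L}(z)=\|\zeta\|^2+3C_1\varepsilon\|f\|^2$, this gives
\[
\E_s\mathcal{L}(z_K)-\mathcal{L}(z_0)\le\varepsilon(C_1+3C_1^2-2cK)\|\zeta\|^2+\varepsilon(3C_1^2\lambda^{2K}-2C_1)\|f\|^2+C_K'\varepsilon^2\|z_0\|^2.
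\]
Choose $K$ so that both brackets are at most $-C_1$. For small $\varepsilon$ the right-hand side is then at most $-\varepsilon C_1\|z_0\|^2/2$. Thus the mean of the positive definite form $\mathcal{L}$ contracts every $K$ steps, uniformly in $s$, and $L_\varepsilon$ is stable.

\textbf{Part ($ii$).} Take $\varepsilon=\alpha$, $\zeta=Z^\top\mathbf{u}/n$ and $f=(Z-\one\zeta^\top,V)$, with zero rewards. Then $S(\xi)$ is block triangular. Its diagonal blocks are $\W$ on $\{\mathbf{u}^\top Z=0\}$ and $\M$ on $\{\one^\top V=0\}$, so its products decay geometrically. For $\alpha=0$ we have $Z_t^\circ=\one\zeta^\top$, and \eqref{means} gives $\bar U=\mathbf{v}(A\zeta)^\top$. Hence $\Gamma=(\mathbf{u}^\top\mathbf{v}/n)A$, and part (i) applies.
\end{proof}

\subsection{Convergence under constant step-sizes}

Because the semigradient is affine, the two evaluations in \eqref{alg} collapse into one evaluation at an extrapolated point, as in \cite{igt}. The next lemma identifies the recursion that this point follows on any network.

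\begin{lem}\label{l4}
Let $x_0=(\Theta_0,0)$ and $x_t=(\Theta_t,\mathbf{Y}_{t-1}-\mathbf{Q}_{t-1})$ for $t\ge1$. Put $z_t=(Z_t,V_t)=x_t+(x_{t+1}-x_t)/\beta_t$ and $\delta_t=\beta_t/\beta_{t+1}-1$. Then $z_t\in\mathcal{Z}$ is $\mathcal{F}_t$-measurable, and
\begin{equation}\label{conj}
x_{t+1}=(1-\beta_t)x_t+\beta_tz_t,\qquad
z_{t+1}=F(z_t;\xi_{t+1})+\delta_t\big(F(z_t;\xi_{t+1})-x_{t+1}\big).
\end{equation}
\end{lem}
\begin{proof}
The first and third lines of \eqref{alg} say that $x_{t+1}=\mathcal{N}x_t+\mathcal{B}\mathbf{Q}_t$. So $x_{t+1}$ lies in $\mathcal{Z}$ and is $\mathcal{F}_t$-measurable. The second line says that $\mathbf{Q}_{t+1}-(1-\beta_t)\mathbf{Q}_t=\beta_tG(Z_t;\xi_{t+1})$. Therefore
\[
x_{t+2}-(1-\beta_t)x_{t+1}=\beta_t\mathcal{N}z_t+\beta_t\mathcal{B}G(Z_t;\xi_{t+1})=\beta_tF(z_t;\xi_{t+1}).
\]
Substituting this into the definition of $z_{t+1}$ gives \eqref{conj}.
\end{proof}

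For constant $\beta$ we have $\delta_t=0$, so $Z_t$ is exactly plain Push-Pull TD and $\Theta_t$ is its exponential moving average. In particular, one is bounded in mean square if and only if the other is, whatever the value of $\beta$.

\begin{thm}\label{t1}
Suppose that Assumptions \ref{a1}, \ref{a2} hold and $\alpha$ is stable.
\begin{itemize}
\item[(i)] If $\beta_t\equiv\beta$, then $\E\theta_t^i\to\theta_\alpha$ for every $i$.
\item[(ii)] If $\beta_t=b/(t+t_0)^c$ with $c\in(\frac12,1]$, $t_0\ge1$ and $0<b\le t_0^c$, then almost surely $\theta_t^i\to\theta_\alpha$ for every $i$ and $\mathbf{Y}_t\to0$. If also $c<1$ or $b>\frac12$, then $\E\|\theta_T^i-\theta_\alpha\|^2=\mathcal{O}(\beta_T)$.
\item[(iii)] In the i.i.d.\ setting, $\theta_\alpha=\theta^*$.
\item[(iv)] With the schedule in (ii), the projected algorithm with $\mathcal{R}>\|\theta^*\|$ satisfies, almost surely,
\[
\limsup_{t\to\infty}\max_i\|\theta_t^i-\theta^*\|\ge\min\{\|\theta_\alpha-\theta^*\|,\ \mathcal{R}-\|\theta^*\|\}.
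\]
\end{itemize}
\end{thm}
\begin{proof}
Part (i) follows from Lemmas \ref{l1}, \ref{l2} and \ref{l4}.

\textbf{Part ($ii$).} Here $0\le\delta_t=\mathcal{O}(1/t)=\mathcal{O}(\beta_t)$. We first bound $z_t$ in $L^2$. Let $L(\xi)$ be the linear part of $F$, and define norms $|z|_s^2=\sum_{k\ge0}\E_s\|L(\xi_k)\cdots L(\xi_1)z\|^2$. Then $\|z\|\le|z|_s\le C\|z\|$, and for some $\lambda_0<1$,
\[
\E\big[|L(\xi_{t+1})z_t|_{s_{t+1}}^2\mid\mathcal{F}_t\big]=|z_t|_{s_t}^2-\|z_t\|^2\le\lambda_0^2|z_t|_{s_t}^2.
\]
Let $a_t=(\E|z_t|_{s_t}^2)^{1/2}$. Since $x_{t+1}$ is a convex combination of $x_0,z_0,\dots,z_t$, \eqref{conj} gives
\[
a_{t+1}\le(1+\delta_t)(\lambda_0a_t+C)+C\delta_t\big(1+\max_{k\le t}a_k\big).
\]
For large $t$ this is at most $\lambda\max_{k\le t}a_k+C$. So $z_t$ and $x_t$ are bounded in $L^2$.

Next we use the Poisson equation technique \cite{bmp}. Let $\bar z=(\bar Z,\bar V)$. Define $\psi(z,s)=\sum_{k\ge0}(\E_sz_k'-\bar z)$, where $z'_k$ follows \eqref{plain} from $z_0'=z$. By Lemma \ref{l1} the series converges. The function $\psi$ is affine in $z$ and satisfies $z-\bar z=\psi(z,s)-\E_s\psi(F(z;\xi_1),s_1)$. Put
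\[
\psi_t=\psi(z_t,s_t),\qquad \tilde\psi_{t+1}=\psi(F(z_t;\xi_{t+1}),s_{t+1}),\qquad m_{t+1}=\tilde\psi_{t+1}-\E[\tilde\psi_{t+1}\mid\mathcal{F}_t].
\]
Then $z_t-\bar z=\psi_t-\tilde\psi_{t+1}+m_{t+1}$. By \eqref{conj}, the variable $\chi_t=x_t-\bar z+\beta_t\psi_t$ satisfies
\[
\chi_{t+1}=(1-\beta_t)\chi_t+\beta_tm_{t+1}+h_t,\qquad
h_t=\beta_t^2\psi_t+(\beta_{t+1}-\beta_t)\psi_{t+1}+\beta_t(\psi_{t+1}-\tilde\psi_{t+1}).
\]
The variables $\psi_t$ and $m_t$ are bounded in $L^2$, and $\psi_{t+1}-\tilde\psi_{t+1}$ has $L^2$-norm $\mathcal{O}(\delta_t)$. Hence $\E\|h_t\|^2=\mathcal{O}(\beta_t^4)$. Fix $\eta\in(0,1)$. Young's inequality with parameter $\eta\beta_t$ gives, for large $t$,
\begin{equation}\label{rs}
\E[\|\chi_{t+1}\|^2\mid\mathcal{F}_t]\le\big(1-2(1-\eta)\beta_t\big)\|\chi_t\|^2+\omega_t,\qquad \omega_t\ge0,\quad\E\omega_t=\mathcal{O}(\beta_t^2).
\end{equation}

The Robbins--Siegmund theorem \cite{rs} states that if nonnegative adapted variables satisfy $\E[X_{t+1}\mid\mathcal{F}_t]\le X_t-X_t'+\omega_t$ with $\sum_t\omega_t<\infty$ almost surely, then almost surely $X_t$ converges and $\sum_tX_t'<\infty$. Since $\sum_t\beta_t^2<\infty$ and $\sum_t\beta_t=\infty$, it gives $\chi_t\to0$. Also $\sum_t\beta_t^2\E\|\psi_t\|^2<\infty$, so $\beta_t\psi_t\to0$. Thus $x_t\to\bar z$ almost surely, and $\Theta_t\to\one\theta_\alpha^\top$.

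It follows that $\mathcal{B}\mathbf{Q}_t=x_{t+1}-\mathcal{N}x_t\to\mathcal{B}\bar G$. The map $\mathcal{B}$ is injective: $(\M-\I)G=0$ forces $G=\mathbf{v}y^\top$, and then $\mathbf{u}^\top\W\M G=(\mathbf{u}^\top\mathbf{v})y^\top$. So $\mathbf{Q}_t\to\bar G$ and $\mathbf{Y}_t\to\bar V+\bar G=\bar U=0$.

For the rate, \eqref{rs} shows that $\tau_t=\E\|\chi_t\|^2/\beta_t$ satisfies $\tau_{t+1}\le(1+\delta_t)[(1-2(1-\eta)\beta_t)\tau_t+C\beta_t]$. The ratio $\delta_t/\beta_t$ tends to $0$ if $c<1$ and to $1/b$ if $c=1$. For small $\eta$ this limit is below $2(1-\eta)$, so $\tau_t$ is bounded. As $\E\|\beta_t\psi_t\|^2=\mathcal{O}(\beta_t^2)$, the rate follows.

\textbf{Part ($iii$).} Here $s_t$ is independent of $z_t^\circ$, so $\mu\equiv\one\theta_\alpha^\top$. By \eqref{Ghat}, the identity $\one^\top\bar G=0$ becomes $\sum_i\E g^i(\theta_\alpha;\xi)=0$.

\textbf{Part ($iv$).} For each $m$, run the projected algorithm until time $m$ and continue without projection. The state at time $m$ is bounded and satisfies $\one^\top(\mathbf{Y}_m-\mathbf{Q}_m)=0$. So the proof of (ii) applies from time $m$, and almost surely all these continuations converge to $\one\theta_\alpha^\top$. If the $\limsup$ is below $\mathcal{R}-\|\theta^*\|$, the projected iterates eventually lie in the open ball. The projected run then coincides with one of the continuations, and the $\limsup$ equals $\|\theta_\alpha-\theta^*\|$.
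\end{proof}

Theorem \ref{t1} shows that with i.i.d.\ samples a constant step-size already gives exact convergence at rate $\mathcal{O}(T^{-1})$. With Markovian samples the agents still agree and the trackers still vanish, so neither quantity reveals whether the limit is correct.

\subsection{The limit under Markovian setting}

We study $\theta_\alpha-\theta^*$ in three steps:
\begin{itemize}
\item[($i$)] solve a two-state problem exactly on every network, and deduce when only the team reward matters (Lemma \ref{l5}, Theorem \ref{t2});
\item[($ii$)] bound the error for every MDP in terms of the degrees (Lemma \ref{l6}, Theorem \ref{t3});
\item[($iii$)] construct stable networks that attain this bound (Theorem \ref{t4}).
\end{itemize}

Let $0<\rho<\gamma<1$ and $\mathbf{r}\in[0,1]^n$. The \emph{two-state problem} has $d=1$, features $\phi(1)=1$ and $\phi(2)=0$, constant rewards $r^i\equiv\mathbf{r}_i$, and
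\[
P_\pi=\rho\I+(1-\rho)\one\mathbf{d}_\pi^\top,\qquad \mathbf{d}_\pi=(q,1-q)^\top,\qquad q=\frac{\rho(1-\gamma)}{\gamma(1-\rho)}\in(0,1).
\]
The chain is reversible and satisfies Assumption \ref{a3} with this $\rho$ and $C_P=1$. Put $a=(1-\rho)q$. Then $P_\pi(1,1)=\rho/\gamma$, $A=-a$ and $\theta^*=\one^\top\mathbf{r}/(n(1-\rho))$.

\begin{lem}\label{l5}
Consider the two-state problem in the Markovian setting, and let $H(\rho)=(\I-\rho\W)^{-1}\W\M(\I-\rho\M)^{-1}$. For any row-stochastic $\W$ and column-stochastic $\M$, every stationary solution of \eqref{plain} satisfies
\begin{equation}\label{ex1}
\mu(1)=\bar Z+\alpha\rho(1-\rho/\gamma)H(\rho)\mathbf{r},\qquad \bar G=q\mathbf{r}-a\mu(1).
\end{equation}
If Assumption \ref{a2} holds and $\alpha$ is stable, then
\begin{equation}\label{exact}
\theta_\alpha=\theta^*-\alpha\rho\Big(1-\frac\rho\gamma\Big)\frac{\one^\top H(\rho)\mathbf{r}}{n}.
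\end{equation}
\end{lem}
\begin{proof}
By \eqref{Ghat} and reversibility, $\hat G(s')=P_\pi(s',1)\big[\mathbf{r}-(1-\gamma\phi(s'))\mu(1)\big]$. The choice of $q$ makes $P_\pi(s',1)(1-\gamma\phi(s'))$ equal to $a$ for both values of $s'$. Hence
\[
\hat G=q\mathbf{r}-a\mu(1)+\rho(\phi-q)\mathbf{r}.
\]
The function $\phi-q$ has mean zero and is an eigenfunction of $P^*$ with eigenvalue $\rho$. So $\bar G=q\mathbf{r}-a\mu(1)$, and \eqref{mu} gives $\mu-\bar Z=\alpha\rho(1-\rho)(\phi-q)H(\rho)\mathbf{r}$. Since $(1-\rho)(1-q)=1-\rho/\gamma$, this proves \eqref{ex1}. Under Assumption \ref{a2} we have $\one^\top\bar G=0$, that is, $\one^\top\mu(1)/n=\theta^*$. Averaging the first identity in \eqref{ex1} over the agents gives \eqref{exact}.
\end{proof}

Formula \eqref{exact} has no remainder term, so we can use it at a fixed step-size on arbitrarily large networks.

\begin{thm}\label{t2}
Suppose that Assumption \ref{a2} holds. In the Markovian setting the following are equivalent.
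\begin{itemize}
\item[(a)] For every MDP satisfying Assumption \ref{a1} and every stable $\alpha$, the limit $\theta_\alpha$ depends on the rewards only through the team reward.
\item[(b)] For every $k\ge1$ there is a scalar $c_k$ with $\one^\top\W^k\M=c_k\one^\top$.
\end{itemize}
If $\W$ is doubly stochastic, then (b) holds and $\theta_\alpha$ is the limiting mean of single-agent TD with the team reward and step-size $\alpha$. If $\M$ is invertible, then (b) holds only if $\W$ is doubly stochastic.
\end{thm}
\begin{proof}
Assume (a). For each $\rho\in(0,\gamma)$, Lemma \ref{l3}(ii) provides a stable $\alpha$ for the two-state problem. By \eqref{exact}, $\one^\top H(\rho)$ is then a multiple of $\one^\top$. Multiplying on the right by $\I-\rho\M$ shows that $\sum_{k\ge1}\rho^{k-1}\one^\top\W^k\M$ is a multiple of $\one^\top$. This holds on an interval of $\rho$, so it holds for each coefficient, which is (b).

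Assume (b). Then $\one^\top(T_k-T_{k-1})=c_{k+1}\one^\top$. Run \eqref{plain} from $z_0=(\one\theta_0^\top,0)$, which satisfies $\mathcal{N}z_0=z_0$. Let $\vartheta_t=Z_t^\top\one/n$ and $\bar g=\frac1n\sum_ig^i$. All agents share $A(\xi)$, so \eqref{impulse} gives
\[
\vartheta_t=\theta_0+\alpha\sum_{k<t}c_{k+1}\,\bar g(\vartheta_{t-k-1};\xi_{t-k}).
\]
This recursion involves only the team reward, and $\E\vartheta_t\to\theta_\alpha$ by Lemma \ref{l1}. This proves (a).

If $\W$ is doubly stochastic, then (b) holds with $c_k=1$, and the last display is single-agent TD. If $\M$ is invertible, then (b) gives $\one^\top\W=c_1\one^\top\M^{-1}=c_1\one^\top$, and $\W\one=\one$ forces $c_1=1$.
\end{proof}

Tracking is meant to make the division of the reward among the agents irrelevant. By Theorem \ref{t2}, under Markovian sampling it generally fails to do so once $\W$ is not doubly stochastic.

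We now bound the size of the error. The right norm on the agents is the $\ell_p$-norm in which the bounds on $\W^k$ and $\M^k$ grow at the same rate.

\begin{lem}\label{l6}
Suppose that Assumption \ref{a2} holds, and that $\mathcal{G}$ has in-degrees at most $\Din$ and out-degrees at most $\Dout$. Let $D,\kappa$ be as in \eqref{D}, let $p=\log\Dout/\log D>1$, and put
\[
\Lambda=\Big(\sum_{k\ge1}\rho^{k-1}\|\W^k\|_p\Big)\Big(\sum_{k\ge1}\rho^{k-1}\|\M^k\|_p\Big).
\]
Then $\Lambda\le\Lambda_n$, where, for a constant $C_{\rho,D}$ depending only on $\rho$ and $D$,
\[
\Lambda_n=\begin{cases}2D^2/(1-\rho D)^2,&\rho D<1,\\ C_{\rho,D}\,(1+\log n)^2,&\rho D=1,\\ C_{\rho,D}\,n^\kappa,&\rho D>1.\end{cases}
\]
\end{lem}
\begin{proof}
At most $\min\{n,2\Dout^k\}$ agents can be reached from a given agent in at most $k$ steps. This number bounds the column sums of $\W^k$, whose row sums are $1$. In the same way, the row sums of $\M^k$ are at most $\min\{n,2\Din^k\}$ and its column sums are $1$. We have $\Dout^{1/p}=\Din^{1-1/p}=D$. The Riesz--Thorin inequality $\|X\|_p\le\|X\|_1^{1/p}\|X\|_\infty^{1-1/p}$ therefore gives
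\[
\Lambda\le2\,\Sigma(n^{1/p})\,\Sigma(n^{1-1/p}),\qquad \Sigma(x)=\sum_{k\ge1}\rho^{k-1}\min\{x,D^k\}.
\]
If $\rho D<1$, then $\Sigma(x)\le D/(1-\rho D)$. Otherwise split the sum at $k_0=\log_Dx$, and note that $(\rho D)^{k_0}=x\rho^{k_0}=x^\kappa$. The terms with $k>k_0$ contribute $\mathcal{O}(x^\kappa)$. The others contribute $\mathcal{O}(\log x)$ if $\rho D=1$, and $\mathcal{O}(x^\kappa)$ if $\rho D>1$. Multiplying the two factors proves the lemma.
\end{proof}

\begin{thm}\label{t3}
Suppose that Assumptions \ref{a1}--\ref{a3} and the degree bounds of Lemma \ref{l6} hold. Let $\nu=\|A^{-1}\|_2$ and $\sigma=\max_i(\E\|g^i(\theta^*;\xi)\|^2)^{1/2}\le r_{\max}+2\|\theta^*\|$. If $\alpha$ is stable and $32C_P\nu\Lambda_n\alpha\le1$, then
\[
\|\theta_\alpha-\theta^*\|\le8C_P\,\nu\,\sigma\,\Lambda_n\,\alpha.
\]
\end{thm}
\begin{proof}
For an $\mathbb{R}^{n\times d}$-valued function $f$ of the state, with rows $f^i$, let $\tn{f}=(\frac1n\sum_i\|f^i\|_\pi^p)^{1/p}$. By the triangle inequality, $\tn{Xf}\le\|X\|_p\tn{f}$ for every entrywise nonnegative matrix $X$. The function $(\I-P^*)\hat G$ is centered and has norm at most $2\tn{\hat G}$. Put $\tilde\mu=\mu-\bar Z$ and $e=\theta_\alpha-\theta^*$. Then \eqref{mu}, Assumption \ref{a3} and Lemma \ref{l6} give
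\begin{equation}\label{u1}
\tn{\tilde\mu}\le2\alpha C_P\Lambda_n\tn{\hat G}.
\end{equation}
By \eqref{Ghat},
\[
\hat G^i(s')=\E\big[g^i(\theta^*;\xi_{t+1})+A(\xi_{t+1})(e+\tilde\mu^i(s_t))\mid s_{t+1}=s'\big].
\]
Conditional expectation contracts the $L^2$-norm, so $\tn{\hat G}\le\sigma+2\|e\|+2\tn{\tilde\mu}$. Averaging the last display over $s'$ and $i$, and using $\one^\top\bar G=0$, gives
\begin{equation}\label{u2}
Ae=-\frac1n\sum_i\E[A(\xi_{t+1})\tilde\mu^i(s_t)],\qquad\text{so}\qquad\|e\|\le2\nu\tn{\tilde\mu}.
\end{equation}
Since $\nu\ge\frac12$, we get $\tn{\hat G}\le\sigma+8\nu\tn{\tilde\mu}$. Insert this into \eqref{u1} and use $16C_P\nu\Lambda_n\alpha\le\frac12$ to obtain $\tn{\tilde\mu}\le4\alpha C_P\Lambda_n\sigma$. The claim follows from \eqref{u2}.
\end{proof}

When $\rho D<1$, neither this bound nor its smallness condition depends on $n$ or on the weights. One can always reach this regime by data dropping, a standard device for Markovian data \cite{drop}. Keeping every $k$-th transition replaces $\rho$ by $\rho^k$, so any $k>\log D/\log(1/\rho)$ suffices, independently of $n$ and $\alpha$.

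It remains to show that the threshold and the exponent are sharp. The construction pushes along one tree and pulls along another, an arrangement used by You and Pu \cite{tree} for fast communication. The first tree adds up a fluctuation shared by $N$ agents, and the second delivers the sum to $N$ other agents. The trip takes about $\log_DN$ steps, after which the chain retains a correlation $\rho^{\log_DN}$. The resulting gain is $N\rho^{\log_DN}=N^\kappa$.

\begin{thm}\label{t4}
Let $\Din,\Dout\ge2$ be integers, and let $\rho D>1$, $\gamma\in(\rho,1)$ and $n\ge8$. Consider the two-state problem with $\mathbf{r}=\one$. There is a strongly connected graph on $n$ agents, with in-degrees at most $\Din$ and out-degrees at most $\Dout$, that has the following properties.
\begin{itemize}
\item[(i)] For every $\alpha>0$ there are weights satisfying Assumption \ref{a2}, with $\mathbf{u}^\top\mathbf{v}/n\le1$, for which $\alpha$ is stable in both the i.i.d.\ and the Markovian setting, and in the Markovian setting
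\begin{equation}\label{lower}
\theta^*-\theta_\alpha\ge\frac{\rho(\gamma-\rho)}{40\gamma}\,\alpha n^\kappa.
\end{equation}
\item[(ii)] There are weights satisfying Assumption \ref{a2}, with $\mathbf{u}^\top\mathbf{v}/n\in[\frac12,2]$, for which \eqref{lower} holds for every stable $\alpha$.
\end{itemize}
\end{thm}
\begin{proof}
\textbf{The graph.} Let $N=\lfloor n/4\rfloor$, so that $N\ge2$ and $N\ge n/6$. For any integer $\Delta\ge2$ there is a rooted tree with $N$ leaves, at most $N-1$ internal nodes, at most $\Delta$ children per node and depth at most $\lceil\log_\Delta N\rceil$. To get one, keep $N$ leaves of the complete $\Delta$-ary tree of that depth together with their ancestors, and suppress nodes with a single child.

Take such a tree for $\Din$, with edges directed towards the root and leaf set $I$. Take another for $\Dout$, with edges directed away from the root and leaf set $J$. Identify the two roots and call this agent the \emph{hub}. So far we have fewer than $4N$ agents. Join the agents of $I$ by a directed path. Join the agents of $J$ by a directed path, and extend it by new agents until there are $n$ in total.

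This graph is acyclic, with one source and one sink. Number the agents in topological order, so that the source is $1$ and the sink is $n$. Finally add the edge $n\to1$. The resulting graph is strongly connected and obeys the degree bounds.

\textbf{The weights.} For each $i>1$ choose an in-neighbor $w(i)<i$, taking the tree parent when $i$ is a non-root node of the second tree. For each $j<n$ choose an out-neighbor $m(j)>j$, taking the tree parent when $j$ is a non-root node of the first tree. Set $w(1)=1$ and $m(n)=n$. Let $\W_0$ have rows $\mathbf{e}_{w(i)}^\top$, let $\M_0$ have columns $\mathbf{e}_{m(j)}$, and put
\[
\W_\varepsilon=\W_0+\varepsilon\mathbf{e}_1(\mathbf{e}_n-\mathbf{e}_1)^\top,\qquad0<\varepsilon\le1.
\]
Let $\ell\le n-1$ be the number of applications of $w$ that take $n$ to $1$. Both $\W_\varepsilon$ and $\M_0$ have a unique stationary vector, and $\mathbf{v}=n\mathbf{e}_n$, $u_n=n\varepsilon/(1+\ell\varepsilon)$. Hence
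\begin{equation}\label{uv}
\mathbf{u}^\top\mathbf{v}/n=n\varepsilon/(1+\ell\varepsilon).
\end{equation}

\textbf{The error.} All terms of $H(\rho)=\sum_{j,k\ge1}\rho^{j+k-2}\W_\varepsilon^j\M_0^k$ are entrywise nonnegative. Keep only the routes that go from $I$ to the hub under $\M_0$ and from the hub to $J$ under $\W_\varepsilon$. There are $N^2$ of them, each of weight one, with $k-1\le\log_{\Din}N$ and $j-1\le\log_{\Dout}N$. Since $0<\kappa<1$, for every $\varepsilon$,
\begin{equation}\label{gain}
\frac{\one^\top H(\rho)\one}{n}\ge\frac{N^2\rho^{\log_DN}}{n}=\frac{N^{1+\kappa}}{n}\ge\frac{n^\kappa}{36}.
\end{equation}

\textbf{Stability.} Fix $\alpha>0$. We apply Lemma \ref{l3}(i) to \eqref{plain} with weights $(\W_\varepsilon,\M_0)$ and zero rewards. Use the coordinates $Z^1,V^1,Z^2,V^2,\dots,Z^n$ on $\mathcal{Z}$, in this order, and let $\zeta=Z^1$.

We have $U_{t+1}^1=0$. For $i<n$, the value $U_{t+1}^i$ depends only on $(Z_t^j,V_t^j)_{j<i}$. So for $\varepsilon=0$ the coordinate $\zeta$ is constant, and every other coordinate is updated from strictly earlier ones. The matrices $S(\xi)$ are therefore strictly lower triangular, and all their products of length $2n$ vanish.

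The parameter $\varepsilon$ changes only the update of $\zeta$, which becomes
\[
\zeta_{t+1}=\zeta_t+\varepsilon\big(Z_t^n+\alpha U_{t+1}^n-\zeta_t\big).
\]
Thus $\Gamma=\bar Z^n+\alpha\bar U^n-1$, evaluated at the stationary solution with $\varepsilon=0$ and $\zeta=1$. By \eqref{means}, $\bar U=\mathbf{e}_n\one^\top\bar G$. Since $\W_0\mathbf{e}_n=0$, we get $\bar Z=\W_0\bar Z$, so $\bar Z=\one$. In the Markovian setting, \eqref{ex1} with $\mathbf{r}=0$ gives $\bar G=-a\one$. In the i.i.d.\ setting $\mu\equiv\bar Z$, and the same identity holds. In both cases $\Gamma=-\alpha na<0$, so $\alpha$ is stable for all small $\varepsilon$.

\textbf{Positive weights.} For (i), fix such an $\varepsilon$ with $n\varepsilon\le\frac12$. For (ii), fix $\varepsilon=1/(n-\ell)$, which makes \eqref{uv} equal to $1$. Let $\W'$ and $\M'$ be row- and column-stochastic matrices that are positive exactly on the edges and the diagonal. For $\delta\in(0,1)$, the weights
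\[
\W=(1-\delta)\W_\varepsilon+\delta\W',\qquad \M=(1-\delta)\M_0+\delta\M'
\]
satisfy Assumption \ref{a2}. Stability is an open condition, and $H(\rho)$, $\mathbf{u}$ and $\mathbf{v}$ are continuous at $\delta=0$. So for small $\delta$ the claims on stability and on $\mathbf{u}^\top\mathbf{v}$ hold, and \eqref{gain} holds with $40$ in place of $36$. Now \eqref{exact} gives \eqref{lower}.
\end{proof}

Theorems \ref{t3} and \ref{t4} determine the worst-case error up to constants in the range of Theorem \ref{t3}. It is of order $\alpha n^\kappa$ when $\rho D>1$. It is of order $\alpha$ when $\rho D<1$, where the lower bound is \eqref{exact} on a doubly stochastic directed ring. Above the threshold no fixed step-size, however small, keeps the error bounded over all networks. The same algorithm on the same networks converges to $\theta^*$ with i.i.d.\ samples. By Theorem \ref{t1}(iv), the projection cannot bring the limiting error below the smaller of the bound \eqref{lower} and $\mathcal{R}-\|\theta^*\|$.

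The weights in part (i) use a weak return edge, so the approach to the limit is slow. Part (ii) shows that the amplification persists when the effective step-size $\alpha\mathbf{u}^\top\mathbf{v}/n$ is comparable to $\alpha$, as it is for doubly stochastic weights. In that case the range of stable $\alpha$ may shrink with $n$.

\section{Numerical illustration}\label{s4}

The values below come from \eqref{exact}; no simulation is involved. Take $\gamma=0.9$, $\rho=0.5$ and $\Din=\Dout=10$, so that $\kappa=\log_{10}2.5\approx0.40$. Build the network of Theorem \ref{t4} from two complete $10$-ary trees of depth $K$, without extending the second path. Single-agent TD has error $\alpha\rho(1-\rho/\gamma)/(1-\rho)^2$. Counting the routes from the first tree through the hub to the second tree shows that, as $\delta\to0$, the error of PP-DTD at the same stable $\alpha$ is larger by a factor of at least
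\[
\frac{(1-\rho)^2}{n}\Big(\sum_{k=1}^K\rho^{k-1}10^k\Big)^2.
\]
\begin{center}
\begin{tabular}{l|cccc}
depth $K$&2&3&4&5\\\hline
agents $n$&221&2221&22221&222221\\
factor (rounded down)&4.0&10.8&27.3&68.6
\end{tabular}
\end{center}
Here $\rho^2D\approx0.79<1$. By Theorem \ref{t3}, discarding every second transition makes the error $\mathcal{O}(\alpha)$ uniformly over all networks with these degree bounds.

\section{Conclusion}

The variance reduction in PP-DTD averages an underlying Push-Pull TD process. With a constant stable step-size and a vanishing momentum parameter, the algorithm converges to the stationary mean of that process. Under Markovian sampling, a directed network amplifies the error of this mean by a bounded factor when $\rho D<1$, and by a factor of order $n^\kappa$ in the worst case when $\rho D>1$. At $\rho D=1$ we have proved only the upper bound $\mathcal{O}(\log^2n)$ on this factor, and its exact order remains open. Our network-independent bounds concern the limit. The range of stable step-sizes and the time needed to approach the limit still depend on the network.

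\end{document}
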